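# A short proof of the near-optimal rate for multi-group learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tosh and Hsu showed that one randomized predictor can achieve a near-optimal excess risk on each of many overlapping groups. We give a short, self-contained proof that needs no online learning, martingale inequality, uniform convergence, or sample splitting. Its main step counts the decision lists that begin with a given rule. The proof also shows that the predictor can be deterministic.

## 1 Introduction

A model with small average loss can still fail on a rare disease subtype or a small demographic group (Oakden-Rayner et al., 2020). Fitting a separate model to each group does not settle the matter, because an input may belong to several groups whose models disagree.

*Multi-group agnostic learning* (Rothblum and Yona, 2021) asks for a single predictor that competes, on every group in a family $\mathcal G$, with the best hypothesis in a class $\mathcal H$ for that group. The main theorem of Tosh and Hsu (2022) says that this is almost free. Each group can be given the rate that empirical risk minimization would achieve on it alone, with $\log|\mathcal H|$ replaced by $\log(|\mathcal G||\mathcal H|)$. Their proof passes through adversarial online learning. Here we give a direct argument.

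### 1.1 Summary of results

Let $L(f\mid g)$ be the risk of $f$ conditional on the group $g$, for an arbitrary loss with values in $[0,1]$. Let $\#_n(g)$ be the number of training examples in $g$.

**Theorem 4 (Informal).** *For finite $\mathcal G$ and $\mathcal H$, one can learn from $n$ i.i.d. examples a predictor $f$ such that, with probability at least $1-\delta$,*

$$L(f\mid g)\le \min_{h\in\mathcal H}L(h\mid g)+O\left(\sqrt{\frac{\log(|\mathcal G||\mathcal H|/\delta)}{\#_n(g)}}\right)\quad\text{for all }g\in\mathcal G.$$

*The learner is told neither $\delta$ nor the probabilities of the groups.*

The original proof has four ingredients:

- a regret bound for sleeping experts with expert-specific learning rates;
- a held-out half of the sample, used to tune those rates;
- an online-to-batch conversion through Freedman's inequality;
- relative deviation bounds, which control the conditional risks and compare each group's probability with three different empirical counts.

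We use none of these. Our learner draws decision lists with probability exponentially small in their penalized training loss. The analysis consists of a counting argument (Lemma 1), a one-variable inequality (Lemma 2), and the inequalities of Jensen and Markov. We condition on which examples fall in the group, so $\#_n(g)$ appears directly and the group's probability is never estimated.

The argument gives two further results. The predictor $f$ is deterministic, with randomness used only in training. Also, if a common accuracy $\epsilon$ is wanted on groups of probability at least $\gamma$, then one ordinary decision list achieves it from $O(\log(|\mathcal G||\mathcal H|/\delta)/(\epsilon^2\gamma))$ examples (Corollary 5).

We prove the learning guarantee with a new learner, and do not reanalyze the algorithm of Tosh and Hsu. The guarantee makes no claim about running time, and our learner is much slower than theirs (see Section 4).

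### 1.2 Related work

**Proofs through online learning.** Following Blum and Lykouris (2020), Tosh and Hsu (2022) treat each group–hypothesis pair as a sleeping expert and apply a regret bound of Gaillard et al. (2014). The simplest later treatment we know is that of Sun et al. (2026). They remove the sample split by using an adaptive experts algorithm. This adds a $\log\log n$ term, and the regret bound and Freedman's inequality are still taken as given. Haghtalab et al. (2023) use game dynamics under an additional compatibility assumption.

**Decision lists and deterministic predictors.** Placing a rule at the front of a list changes predictions only inside that rule's group. This observation drives the Prepend algorithm of Tosh and Hsu (2022), found independently by Globus-Harris et al. (2022), and it is our starting point too. Prepend has rate $n^{-1/3}$. Zhang et al. (2026) improve this to about $n^{-2/5}$ by making the updates differentially private, and theirs is the multi-group work closest to ours in method.

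Deng and Hsu (2024) obtain near-optimal deterministic predictors for hierarchical groups. Okoroafor (2026) obtains them for binary labels, VC classes and ordered input spaces, using a rounding method of Noarov and Roth (2026). That guarantee does not adapt to the size of each group.

**Differential privacy.** Each round of our learner is an exponential mechanism (McSherry and Talwar, 2007). Ganesh et al. (2022) iterate this mechanism for convex optimization. Lemma 2 is an elementary form of the principle that privacy implies generalization (Dwork et al., 2015; Jung et al., 2020).

**Prediction with expert advice.** Kleinberg et al. (2010) place exponential weights on orderings of sleeping experts. They compete with the best of all $N!$ orderings, whereas Lemma 1 pays only a factor of $N$. Our penalty resembles the second-order corrections of Cesa-Bianchi et al. (2007). The idea of losing almost nothing against one designated baseline appears in Even-Dar et al. (2008) and Sani et al. (2014), and Kapralov and Panigrahy (2011) stack such guarantees across scales.

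### 1.3 Paper outline

Section 2 fixes notation. Section 3 gives the learner and states the steps of its analysis, and Section 4 lists some remaining questions. Appendix A contains the complete proofs, which rely on none of the works cited above.

## 2 Setting and notation

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, let $\mathcal Z$ be a prediction space, and let $\ell:\mathcal Z\times\mathcal Y\to[0,1]$ be a loss. We are given a nonempty finite class $\mathcal H$ of predictors $\mathcal X\to\mathcal Z$ and a nonempty finite family $\mathcal G$ of subsets of $\mathcal X$, each of positive probability. All sets and functions are assumed measurable, and logarithms are natural.

For a predictor $f$ and an example $s=(x,y)$, write

$$\ell_f(s):=\ell(f(x),y),\qquad L(f\mid g):=\mathbb E_{s\sim\mathcal D}[\ell_f(s)\mid x\in g].$$

A randomized predictor is a distribution $Q$ over predictors, and $L(Q\mid g):=\mathbb E_{f\sim Q}L(f\mid g)$. The sample $S=(s_1,\dots,s_n)$ consists of independent draws $s_i=(x_i,y_i)$ from $\mathcal D$, and $\#_n(g):=|\{i:x_i\in g\}|$. A bound with $\#_n(g)=0$ in a denominator is read as $+\infty$.

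## 3 A multi-group learner that samples decision lists

A *rule* is a pair $(g,b)\in\mathcal G\times(\mathcal H\cup\{\star\})$, where the symbol $\star$ means "keep the current prediction." The number of rules is

$$N:=|\mathcal G|(|\mathcal H|+1).$$

An ordering $\sigma$ of all $N$ rules and a current predictor $f$ define a decision list $\sigma[f]$. On input $x$, it finds the first rule $(g,b)$ with $x\in g$ and returns $b(x)$, reading $\star$ as $f$. If there is no such rule, it returns $f(x)$.

> **Algorithm 1**
>
> **Input:** $\mathcal G$, $\mathcal H$, the sample $S$, and rates $\eta_1,\dots,\eta_K\in(0,1/8]$ with $\eta_{k+1}=2\eta_k$.
>
> Fix any $f_0\in\mathcal H$, independently of $S$. For $k=1,\dots,K$:
>
> 1. Define the cost $c_k(f,s):=\ell_f(s)+8\eta_k\,|\ell_f(s)-\ell_{f_{k-1}}(s)|$.
> 2. Draw an ordering $\sigma_k$, giving each $\sigma$ probability proportional to $\exp\big(-\eta_k\sum_{i=1}^n c_k(\sigma[f_{k-1}],s_i)\big)$.
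> 3. Set $f_k:=\sigma_k[f_{k-1}]$.
>
> **Output:** $f_K$.

A group with $m$ examples is learned in the round where $\eta_k$ is about $\sqrt{\log(N)/m}$. Later rounds serve smaller groups, and the penalty in $c_k$ keeps them from undoing the earlier work.

### 3.1 Analysis of one round

Fix a group $g$, and let $I:=\{i:x_i\in g\}$ and $m:=|I|=\#_n(g)$. Write $\mathbb E_g$ for expectation over the sample and the algorithm's draws, **conditional on $I$ and on the examples outside $g$**. Under this conditioning, the examples $(s_i)_{i\in I}$ are i.i.d. from $\mathcal D(\cdot\mid x\in g)$.

The *history* $\tau=(\sigma_1,\dots,\sigma_{k-1})$ determines $f_{k-1}$ and $c_k$ without reference to the sample. Given $\tau$, we identify an ordering $\sigma$ with the predictor $\sigma[f_{k-1}]$, and $\star$ with $f_{k-1}$. Let $\rho_S(\sigma\mid\tau)$ be the distribution in step 2. Let $\mu(\sigma\mid\tau)$ be defined by the same formula, with the examples in $g$ deleted. Thus $\mu$ is not random under $\mathbb E_g$.

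The first lemma says that an ordering that does much worse than some $b$ on the examples in $g$ is rarely drawn.

**Lemma 1.** *For every history $\tau$, ordering $\sigma$, and $b\in\mathcal H\cup\{\star\}$,*

$$\rho_S(\sigma\mid\tau)\le N\mu(\sigma\mid\tau)\exp\Big(-\eta_k\sum_{i\in I}\big(c_k(\sigma,s_i)-c_k(b,s_i)\big)\Big).$$

The right side is a product over independent examples, so it is easy to average. However, the probability of reaching $\tau$ depends on those same examples. The dependence is weak because the earlier rates sum to less than $\eta_k$, and the next lemma shows that the penalty absorbs it.

**Lemma 2.** *Let $s_1,\dots,s_m$ be i.i.d. and let $0<\eta\le1/8$. Let $p=p(s_1,\dots,s_m)\in(0,1]$ change by a factor of at most $1+4\eta$ when any one argument is replaced. Let $d$ be a function with values in $[-1,1]$, and put*

$$\Delta:=\mathbb E\,d(s_1),\qquad \phi(s):=\exp\big(\eta(\Delta-d(s)-8\eta|d(s)|)\big).$$

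*Then $\mathbb E\big[p\prod_{i=1}^m\phi(s_i)\big]\le\mathbb E\,p$.*

Together, the lemmas show that each round competes with every hypothesis and does little harm to the previous predictor.

**Proposition 3.** *For every round $k$ and every $h\in\mathcal H$,*

$$\mathbb E_g\exp\Big(\eta_km\big(L(f_k\mid g)-L(h\mid g)-16\eta_k\big)\Big)\le N,\tag{1}$$

$$\mathbb E_g\exp\Big(\eta_km\big(L(f_k\mid g)-L(f_{k-1}\mid g)\big)\Big)\le N.\tag{2}$$

### 3.2 Sample complexity

We apply (1) in the round suited to $g$ and (2) in all later rounds. The resulting errors form a geometric series.

**Theorem 4.** *Run Algorithm 1 with $K=1+\lceil\log_4n\rceil$ and $\eta_k=2^{k-K-3}$. For $\delta\in(0,1)$, let $D:=\log(N|\mathcal G|/\delta)$. With probability at least $1-\delta$ over the sample and the algorithm's draws,*

$$L(f_K\mid g)\le\min_{h\in\mathcal H}L(h\mid g)+12\sqrt{\frac{D}{\#_n(g)}}\quad\text{for all }g\in\mathcal G.$$

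*Let $Q$ be the distribution of $f_K$ given $S$. The same bound holds for $L(Q\mid g)$ with probability at least $1-\delta$ over the sample alone.*

If $|\mathcal H|\ge2$, then $D\le2\log(|\mathcal G||\mathcal H|/\delta)$. If $|\mathcal H|=1$, the excess risk is zero. So the statement about $Q$ is the guarantee of Tosh and Hsu. It also implies their explicit bound of $60\sqrt{D'/\#_n(g)}+16D'/\#_n(g)$, since their $D'=2\log(|\mathcal G||\mathcal H|)+\log(64/\delta)$ is at least $D$.

In the first round, $\star$ stands for $f_0\in\mathcal H$. Hence $f_1$ is an ordinary decision list, with tests from $\mathcal G$ and leaves from $\mathcal H$.

**Corollary 5.** *Let $\epsilon\in(0,1]$, and suppose that every group has probability at least $\gamma$ and that $n\ge128D/(\epsilon^2\gamma)$. Run Algorithm 1 with $K=1$ and $\eta_1=\epsilon/32$. With probability at least $1-2\delta$, the decision list $f_1$ satisfies*

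$$L(f_1\mid g)\le\min_{h\in\mathcal H}L(h\mid g)+\epsilon\quad\text{for all }g\in\mathcal G.$$

For the same class of predictors, Tosh and Hsu's analysis of Prepend requires on the order of $D/(\epsilon^3\gamma^2)$ examples.

## 4 Discussion and open problems

The proof leaves three questions.

**Computation.** A direct implementation of Algorithm 1 enumerates $N!$ orderings per round, while the sleeping experts reduction takes time polynomial in $n$ and $N$. Does some efficiently samplable distribution admit the same analysis?

**Representation.** The predictor of Theorem 4 consists of $O(\log n)$ nested lists. Corollary 5 uses one list but is tuned to one accuracy. We do not know whether one list can attain the rate of Theorem 4 for all group sizes at once.

**Infinite families of groups.** Like the theorem it reproves, Theorem 4 concerns finite classes. It would be interesting to find a version of Lemma 1 with a shattering coefficient in place of $N$.

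## A Missing proofs from Section 3

### A.1 Proof of Lemma 1

Moving the rule $(g,b)$ to the front is an $N$-to-one map from all orderings onto those that begin with $(g,b)$. It changes no prediction outside $g$, so an ordering and its image have the same probability under $\mu(\cdot\mid\tau)$. The orderings that begin with $(g,b)$ therefore have total probability $1/N$, and each of them agrees with $b$ on $g$. Keeping only these orderings in the denominator gives

$$\rho_S(\sigma\mid\tau)=\frac{\mu(\sigma\mid\tau)\,e^{-\eta_k\sum_{i\in I}c_k(\sigma,s_i)}}{\sum_{\sigma'}\mu(\sigma'\mid\tau)\,e^{-\eta_k\sum_{i\in I}c_k(\sigma',s_i)}}\le\frac{\mu(\sigma\mid\tau)\,e^{-\eta_k\sum_{i\in I}c_k(\sigma,s_i)}}{\frac1N\,e^{-\eta_k\sum_{i\in I}c_k(b,s_i)}}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Fix all arguments except $s_i$, and let $q:=p/\mathbb E_{s_i}p$. Then $\mathbb E_{s_i}q=1$. Also $1/q$ lies between $(1+4\eta)^{-1}$ and $1+4\eta$, so $|1/q-1|\le4\eta$.

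Write $d=d(s_i)$ and $u:=\eta(d+8\eta|d|)$. Since $|u|\le2\eta|d|\le1$,

$$e^{-u}\le1-u+u^2\le1-\eta(d+4\eta|d|)\le1-\eta d/q.$$

Multiplying by $q$ and integrating gives $\mathbb E_{s_i}[qe^{-u}]\le1-\eta\Delta\le e^{-\eta\Delta}$. Equivalently,

$$\mathbb E_{s_i}[p\,\phi(s_i)]\le\mathbb E_{s_i}p.$$

We can therefore delete the factors $\phi(s_i)$ from $\mathbb E[p\prod_i\phi(s_i)]$ one at a time without decreasing the expectation. $\blacksquare$

### A.3 Proof of Proposition 3

Write $\eta=\eta_k$, and let $p_S(\tau)$ be the probability of the history $\tau$ given $S$. In a round $t<k$ we have $\eta_t\le1/16$, so costs lie in $[0,3/2]$. Replacing one example thus changes each weight in that round, and also the sum of the weights, by a factor of at most $e^{3\eta_t/2}$. Hence it changes $p_S(\tau)$ by a factor of at most

$$\exp\Big(3\sum_{t<k}\eta_t\Big)\le e^{3\eta}\le1+4\eta.$$

The last inequality holds on $[0,1/8]$ by convexity, since $e^{3/8}<3/2$. So $p_S(\tau)$, as a function of $(s_i)_{i\in I}$, satisfies the hypothesis of Lemma 2.

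Take $(b,a)=(h,16\eta)$ to prove (1), and $(b,a)=(\star,0)$ to prove (2). For fixed $\tau$ and $\sigma$, let $d:=\ell_\sigma-\ell_b$. Its mean on $g$ is $\Delta_{\tau,\sigma}:=L(\sigma\mid g)-L(b\mid g)$. Let $\phi_{\tau,\sigma}$ be the corresponding function in Lemma 2. For every example $s$,

$$c_k(\sigma,s)-c_k(b,s)\ge d(s)+8\eta|d(s)|-a.\tag{3}$$

Indeed, for $b=\star$ this is an equality, and for $b=h$ the number $d(s)-8\eta$ lies between the two sides.

The expectation we must bound is

$$\begin{aligned}
\sum_{\tau,\sigma}\mathbb E_g\big[p_S(\tau)\rho_S(\sigma\mid\tau)\big]\,e^{\eta m(\Delta_{\tau,\sigma}-a)}
&\le N\sum_{\tau,\sigma}\mu(\sigma\mid\tau)\,\mathbb E_g\Big[p_S(\tau)\prod_{i\in I}\phi_{\tau,\sigma}(s_i)\Big]\\
&\le N\sum_{\tau,\sigma}\mu(\sigma\mid\tau)\,\mathbb E_g\,p_S(\tau)\;=\;N.
\end{aligned}$$

The first inequality is Lemma 1 combined with (3), and the second is Lemma 2. $\blacksquare$

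### A.4 Proof of Theorem 4

Fix $g$, condition as in Section 3.1, and let $h\in\mathcal H$ minimize $L(h\mid g)$. Put $r:=\sqrt{D/m}$. We may assume $m\ge1$ and $r<1/12$, since otherwise the bound for $g$ is trivial. As $D\ge\log2$, we have $\eta_1\le1/(8\sqrt n)\le r/4\le\eta_K$. The rates double, so there is a round $j$, determined by $m$, with $\eta_j\in[r/4,r/2]$.

Let $X_j$ be the exponent in (1) for round $j$. For $k>j$, let $X_k$ be the exponent in (2) for round $k$. Put $A:=\sum_{k=j}^K1/\eta_k\le2/\eta_j$. By telescoping,

$$X:=\frac mA\Big(L(f_K\mid g)-L(h\mid g)-16\eta_j\Big)=\sum_{k=j}^K\frac{X_k}{A\eta_k}.$$

The right side is a convex combination of the $X_k$, so Jensen's inequality and Proposition 3 give $\mathbb E_ge^X\le N$. By Markov's inequality, $X\le D$ except with probability at most $Ne^{-D}=\delta/|\mathcal G|$. When $X\le D$,

$$L(f_K\mid g)-L(h\mid g)\le16\eta_j+\frac{2r^2}{\eta_j}\le12r,$$

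because the middle expression is convex in $\eta_j$ and equals $12r$ at both ends of $[r/4,r/2]$. Averaging over the conditioning and taking a union bound over $\mathcal G$ proves the first claim.

For the second claim, replacing $L(f_K\mid g)$ by $L(Q\mid g)$ turns $X$ into $\mathbb E[X\mid S]$. Jensen's inequality gives $\mathbb E_ge^{\mathbb E[X\mid S]}\le\mathbb E_ge^X\le N$, and the rest of the argument is unchanged. $\blacksquare$

### A.5 Proof of Corollary 5

By (1), Markov's inequality and a union bound, with probability at least $1-\delta$,

$$L(f_1\mid g)-\min_{h\in\mathcal H}L(h\mid g)\le16\eta_1+\frac{D}{\eta_1\#_n(g)}=\frac\epsilon2+\frac{32D}{\epsilon\,\#_n(g)}\quad\text{for all }g\in\mathcal G.$$

The Chernoff bound states that a binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. So, except with probability at most $|\mathcal G|e^{-16D}\le\delta$, every group has $\#_n(g)\ge n\gamma/2\ge64D/\epsilon^2$. When both events hold, the displayed bound is at most $\epsilon$. $\blacksquare$
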